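\documentclass[12pt]{article}
\usepackage{amssymb, amsmath, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Cop vs.\ Gambler: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cop walks on a connected $n$-vertex graph in search of a gambler, whose position is drawn afresh at each step from a
fixed distribution that she knows. Komarov and Winkler proved that the expected capture time under best play is exactly $n$,
wherever the cop starts. We give a simpler proof, which uses neither a spanning tree nor induction. The cop takes any path
to a vertex of largest probability and waits there, and one term-by-term comparison of two sums shows that this is fast enough.
\end{abstract}

\section{Introduction}
In the classical game of cops and robbers, due to Nowakowski and Winkler \cite{NW} and to Quilliot \cite{Q}, both players
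travel along the edges of a graph and each can see the other. Komarov and Winkler \cite{KW} replaced the robber by an
invisible opponent who may ignore the edges, but who must leave his movements to chance.

Their game takes place on a connected, undirected graph $G$ with vertices $v_1,\dots,v_n$. The {\bf gambler} announces a
probability distribution $p_1,\dots,p_n$, his {\bf gamble}. On each move $t=1,2,\dots$ he appears at $v_i$ with probability $p_i$,
independently of the past and of the cop's current choice. The cop occupies her initial vertex on move 1, and on each later move
she either steps to a neighbor or stands still. The {\bf capture time} $\tau$ is the number of the first move on which the two
are at the same vertex. She wants $\mathbb{E}\tau$ to be small and he wants it to be large; the {\bf value} of the game is
$\mathbb{E}\tau$ when both play optimally.

The main theorem of \cite{KW} says that the value is $n$, for every such graph and every initial vertex. All the work lies in the
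upper bound. Its proof in \cite{KW}, the only earlier one we know, roots a spanning tree at the cop's initial vertex and sends
her repeatedly into the branch of highest average probability, with a threshold rule telling her when to stop. A backward induction
then bounds her remaining time by the reciprocal of the current branch's average. Tsai \cite{T} later gave algorithms that compute
her best reply to a given gamble.

Why not just go where the gambler is most likely to be? A cop who is allowed to \emph{start} there needs expected time
$1/\max_i p_i \le n$, as Geneson \cite[Lemma 4]{G} observes. Geneson, Quines, Slettnes and Tsai \cite{GQST} study a related
strategy, ``Watch-Move-Wait,'' in which the cop samples the gamble, walks to the vertex seen most often, and stays. With one sample
and a central start on a graph of radius $r$, they get the bound $n+r$ by adding the travel time to the waiting time. Such an addition
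cannot give $n$ in general: when the gamble is nearly uniform, the wait alone uses almost the whole allowance.

We show that the obvious strategy nevertheless achieves $n$, once the cop is given credit for the captures she makes on the way.
The proof is self-contained, and its only use of the graph is to supply one path.

\section{Cop \& the gambler's favorite vertex}
Call a vertex a {\bf favorite} if its probability equals $q := \max_i p_i$.

\begin{lemma}
\label{upper}
Fix any gamble and any initial vertex in a connected $n$-vertex graph. If the cop follows a path (without repeated vertices) to a
favorite and then stays there, her expected capture time is at most $n$.
\end{lemma}

\begin{proof}
Let $T := \mathbb{E}\tau$; this is finite, since the path takes at most $n$ moves and each later move succeeds with probability
$q>0$. Let $x_i$ be the expected number of moves that the cop spends at $v_i$, up to and including the capture. Each such move
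catches the gambler with probability $p_i$, whatever happened before, so $p_ix_i$ is the probability that he is caught at $v_i$.
Thus
$$
\sum_{i=1}^n x_i = T \qquad\text{and}\qquad \sum_{i=1}^n p_i x_i = 1~.
$$
A vertex with $p_i<q$ is occupied at most once, so it has $x_i \le 1$. Therefore
$$
qT-1 \;=\; \sum_{i=1}^n (q-p_i)\,x_i \;\le\; \sum_{i=1}^n (q-p_i) \;=\; qn-1~,
$$
that is, $T \le n$.
\end{proof}

The two identities are the standard bookkeeping behind Wald's equation. In symbols, $x_i$ is the sum of $\Pr(\tau \ge t)$ over the
moves $t$ on which the cop is scheduled to be at $v_i$, and for those moves $\Pr(\tau=t) = p_i\Pr(\tau \ge t)$.

The inequality has a plain meaning. Compared with a cop who sits at a favorite from the outset and needs time $1/q$, our cop wastes
a fraction $1-p_i/q$ of a move when she passes through $v_i$. Even if she paid this toll at every vertex of the graph, the total would
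be only $n-1/q$.

\section{Cop \& uniform gambler}
It remains to see that the gambler can hold out for expected time $n$. Here the argument is that of \cite{KW}.

\begin{lemma}
\label{lower}
If $p_1=\dots=p_n=1/n$, then $\mathbb{E}\tau=n$ for every initial vertex and every strategy of the cop.
\end{lemma}

\begin{proof}
Given the past and the cop's position, each move succeeds with probability $1/n$. Hence
$\mathbb{E}\tau=\sum_{t \ge 0}\Pr(\tau>t)=\sum_{t\ge 0}(1-1/n)^t=n$.
\end{proof}

\begin{theorem}[Komarov and Winkler]
\label{main}
On every connected graph with $n$ vertices, the game against a known gamble has value $n$. This holds whether the cop's initial vertex
is assigned to her, or chosen by her before she learns the gamble, or chosen by her afterward.
\end{theorem}

\begin{proof}
Lemma~\ref{upper} lets the cop guarantee at most $n$, and Lemma~\ref{lower} lets the gambler guarantee at least $n$. Both apply to
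every initial vertex, so the way it is selected is immaterial.
\end{proof}

Nothing changes if the cop is allowed to leave her initial vertex as early as move 1: she can decline to do so, and
Lemma~\ref{lower} still applies.

\section{Cop \& partly known gambler}
The cop of \cite{KW} has to compare average probabilities of branches, whereas ours needs only the name of one vertex.
So most of the gamble may as well be secret.

\begin{corollary}
Suppose the gambler conceals his gamble, but must name one of its favorites, of his own choosing, before play begins.
Then the value on any connected $n$-vertex graph is still $n$.
\end{corollary}

\begin{proof}
The cop has all she needs to play as in Lemma~\ref{upper}, and the gambler can still play as in Lemma~\ref{lower}.
\end{proof}

And if he names nothing? That is the ``unknown gambler'' of \cite{KW}, for whom Komarov and Winkler suggest a bound of $3n/2$.
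The argument above does not address that question.

\end{document}
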